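# A SHORT PROOF OF THE RATE OF CONVERGENCE OF HISTOGRAM ESTIMATORS OF THE CONCENTRATION SHAPE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give an elementary proof of Pohyl'ko's theorem on the almost sure rate of convergence of the histogram estimator of the shape of the concentration function in a two-component mixture. The assumptions are unchanged: the shape is Hölder of order $\beta\in(0,1]$, the components are distinguished by the measure used in the estimator, and the $N$ independent observations are grouped into about $N^\alpha$ cells, $0<\alpha<1/2$. The proof rests on the triangle inequality and one scalar moment bound, and it removes the logarithm from the rate. A separate short argument gives the rate $N^{-\beta/(2\beta+1)}$ for $\alpha=1/(2\beta+1)$.

2020 *Mathematics Subject Classification.* Primary 62G20; Secondary 62G05.

*Key words and phrases.* Mixtures with varying concentrations, projection estimators, almost sure rates.

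## 1. INTRODUCTION

In a two-component mixture with varying concentrations, independent observations $\xi_k$ are made at times $t_k$, and

$$\mathbf P\{\xi_k<x\}=w(t_k)G(x)+(1-w(t_k))H(x).$$

When the distribution functions $G$ and $H$ are unknown, the concentration $w$ is in general determined only up to an affine transformation. One therefore estimates its *shape*, the function obtained by centering and normalizing $w$.

Projection estimators of the shape are due to Maiboroda [4, 5], who worked with the trigonometric basis. Pohyl'ko [6, Theorem 2.1] treated the histogram basis with about $N^\alpha$ cells, $0<\alpha<1/2$. For distinguishable components and a Hölder shape of order $\beta$, the result of [6] is that the error, up to sign, is almost surely of order at most

$$r_N(\alpha,\beta)=(\ln N)^{1/4}N^{\alpha/2-1/4}+N^{-\alpha\beta},$$

both in the discrete and in the integral $L_2$ norm.

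The proof in [6], the only one known to us, uses four lemmas. Its perturbation lemma relies on an argument of [5], and its probabilistic bound is quoted from the dissertation [4]. (Our account of these two works follows [6].) The integral norm is reached through a separate analysis of the grid intervals that straddle two cells.

We prove the theorem from first principles. The main simplification is to work with the *square root* of the criterion maximized by the estimator. This square root is an $L_2$ norm, so the triangle inequality separates signal from noise with no cross terms, and the result compares the estimator directly with the unknown shape. The noise term is an average of squares of scalar sums, so Jensen's inequality controls it. The integral norm needs only a count of the grid points in a cell. The proof of Theorem 2.1 calls on no eigenvector perturbation theorem, such as those of [1, 9], and no concentration theorem for vectors, matrices, or empirical processes.

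The devices themselves are not new. Using the triangle inequality to locate a leading singular vector appears, for example, in Vu [8, derivation of (9)]. The exponential moment computation in Lemma 2.2 is classical; see [8, Appendix A] for a version of it. Our contribution is to show that these devices suffice for the whole theorem.

Section 2 contains the complete proof. Section 3, which is not needed for it, improves the rate for the same estimator.

## 2. THE MODEL, THE ESTIMATOR, AND ITS RATE OF CONVERGENCE

For each $N$, let $\xi_1^N,\dots,\xi_N^N$ be independent random vectors in $\mathbb R^d$ that follow the above mixture model with $t_k=k/N$. Nothing is assumed about the dependence between samples of different sizes. Put

$$\langle f,g\rangle_N=\frac1N\sum_{k=1}^N f(t_k)g(t_k),\qquad \|f\|_N^2=\langle f,f\rangle_N .$$

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Lebesgue $L_2$ norm and the supremum norm on $(0,1]$.

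With $b=\int_0^1w(t)\,dt$, the shape of a nonconstant continuous $w$ is $u=(w-b)/\|w-b\|_2$. Setting $G_1=bG+(1-b)H$ and $G_2=\|w-b\|_2\,(G-H)$, we have

$$\mathbf P\{\xi_k^N<x\}=G_1(x)+u(t_k)G_2(x),\tag{1}$$

$$\int_0^1u(t)\,dt=0,\qquad \int_0^1u(t)^2\,dt=1.\tag{2}$$

We write $u\in\Sigma(\beta,L)$ if $|u(t)-u(s)|\le L|t-s|^\beta$ for all $s,t\in[0,1]$.

For an integer $1\le l<N$, let $V_l$ be the space of functions on $(0,1]$ that are constant on each of the cells

$$I_j=\Big(\frac j{l+1},\frac{j+1}{l+1}\Big],\qquad j=0,\dots,l.$$

The number $n_j$ of points $t_k$ in $I_j$ is at least $\lfloor N/(l+1)\rfloor\ge N/(2(l+1))$. Hence the length of $I_j$ is at most $2n_j/N$, and

$$\|g\|_2\le\sqrt2\,\|g\|_N,\qquad g\in V_l.\tag{3}$$

Let $W_l=\{g\in V_l:\langle g,1\rangle_N=0\}$. Let $S$ be the unit sphere of $W_l$ and $f_1,\dots,f_l$ an orthonormal basis of $W_l$, both with respect to $\langle\cdot,\cdot\rangle_N$.

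Fix a probability measure $\pi$ on $\mathbb R^d$. The estimator of [6] is $u_N^*=\sum_{i=1}^l c_if_i$, where $(c_i)$ is any unit eigenvector for the largest eigenvalue of the matrix

$$d_{ij}=\frac1{N^2}\sum_{k,m=1}^Nf_i(t_k)f_j(t_m)\int\mathbb 1\{\xi_k^N<x,\ \xi_m^N<x\}\,\pi(dx).$$

Put $Y_x(t_k)=\mathbb 1\{\xi_k^N<x\}$. Then $d_{ij}=\int\langle f_i,Y_x\rangle_N\langle f_j,Y_x\rangle_N\,\pi(dx)$, so the definition says that

$$u_N^*\ \text{ maximizes }\ D(v)=\int\langle v,Y_x\rangle_N^2\,\pi(dx)\ \text{ over } v\in S.\tag{4}$$

**Theorem 2.1.** *Assume* (1), (2), *and*

$$\gamma:=\Big(\int G_2(x)^2\,\pi(dx)\Big)^{1/2}>0,\qquad u\in\Sigma(\beta,L),\qquad \beta\in(0,1].\tag{5}$$

*Let $l=\lfloor N^\alpha\rfloor$ with $\alpha\in(0,\frac12)$. Then, almost surely as $N\to\infty$,*

(i) $\min_{\sigma=\pm1}\|u-\sigma u_N^*\|_N=O(N^{\alpha/2-1/4}+N^{-\alpha\beta})$;

(ii) $\min_{\sigma=\pm1}\|u-\sigma u_N^*\|_2=O(N^{\alpha/2-1/4}+N^{-\alpha\beta})$.

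*In particular, both errors are almost surely $O(r_N(\alpha,\beta))$.*

The last assertion is Theorem 2.1 of [6]. We use two lemmas, one on approximation and one on the noise. In both, (1), (2), and (5) are assumed and $l=\lfloor N^\alpha\rfloor$, but $\alpha$ may be any number in $(0,1)$.

**Lemma 2.1.** *For all large $N$ there is $v_N\in S$ such that $\|u-v_N\|_\infty=O(l^{-\beta})$.*

*Proof.* Both $u$ and $u^2$ are bounded and Hölder of order $\beta$. Comparing their Riemann sums with the integrals (2) gives

$$\langle u,1\rangle_N=O(N^{-\beta}),\qquad \|u\|_N=1+O(N^{-\beta}).$$

Let $g\in V_l$ agree with $u$ at the right endpoint of each cell, so that $\|u-g\|_\infty\le Ll^{-\beta}$. Then $\langle g,1\rangle_N=O(l^{-\beta})$, and the centered function $h=g-\langle g,1\rangle_N\in W_l$ satisfies $\|u-h\|_\infty=O(l^{-\beta})$. Thus $\|h\|_\infty=O(1)$ and $\|h\|_N=1+O(l^{-\beta})$, and we may take $v_N=h/\|h\|_N$. $\square$

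Define the noise and its size by

$$\varepsilon_x=Y_x-\mathbf EY_x,\qquad Z_N=\Big(\sum_{i=1}^l\int\langle f_i,\varepsilon_x\rangle_N^2\,\pi(dx)\Big)^{1/2}.$$

**Lemma 2.2.** *Almost surely, $Z_N\le l/\sqrt N$ for all large $N$.*

*Proof.* Fix $i$ and $x$, and write

$$X=\sqrt N\,\langle f_i,\varepsilon_x\rangle_N=\sum_{k=1}^Na_k\varepsilon_x(t_k),\qquad a_k=\frac{f_i(t_k)}{\sqrt N},\qquad\sum_{k=1}^Na_k^2=1.$$

The summands are independent and centered, and the $k$th is at most $|a_k|\le1$ in absolute value. Since $e^y\le1+y+y^2$ for $|y|\le1$, for every integer $q\ge1$ we have

$$\frac{\mathbf EX^{2q}}{(2q)!}\le\mathbf E\,\frac{e^X+e^{-X}}2\le\prod_{k=1}^N(1+a_k^2)\le e .$$

Now $NZ_N^2/l$ is the average of $X^2$ over $i$ and $x$. By Jensen's inequality and Fubini's theorem, its $q$th moment is also at most $e\,(2q)!$. Markov's inequality gives

$$\mathbf P\{NZ_N^2/l>l\}\le e\,(2q)!\,l^{-q}.$$

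For $q>1/\alpha$ the right side is summable in $N$, and the Borel–Cantelli lemma applies. $\square$

*Proof of Theorem 2.1.* Every $v\in S$ is orthogonal to the constants, so (1) gives

$$\langle v,Y_x\rangle_N=\langle v,u\rangle_N\,G_2(x)+\langle v,\varepsilon_x\rangle_N .$$

Expanding $v$ in the basis $(f_i)$ and using the Cauchy–Schwarz inequality, we see that the last term has norm at most $Z_N$ in $L_2(\pi)$. By the triangle inequality in that space,

$$\Big|\sqrt{D(v)}-\gamma\,|\langle v,u\rangle_N|\Big|\le Z_N,\qquad v\in S.$$

Since $D(u_N^*)\ge D(v_N)$, it follows that $|\langle u_N^*,u\rangle_N|\ge\langle v_N,u\rangle_N-2Z_N/\gamma$. Choose $\sigma=\pm1$ with $\langle\sigma u_N^*,u\rangle_N\ge0$. As $\sigma u_N^*$ and $v_N$ are unit vectors, expanding the squares yields

$$\|u-\sigma u_N^*\|_N^2\le\|u-v_N\|_N^2+4Z_N/\gamma.\tag{6}$$

By the two lemmas, the right side is almost surely $O(l^{-2\beta}+l/\sqrt N)$. This proves (i).

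Applying (3) to $v_N-\sigma u_N^*$, we get

$$\|u-\sigma u_N^*\|_2\le\|u-v_N\|_\infty+\sqrt2\,\|v_N-\sigma u_N^*\|_N\le3\|u-v_N\|_\infty+\sqrt2\,\|u-\sigma u_N^*\|_N.\tag{7}$$

Hence (ii) follows from (i) and Lemma 2.1. $\square$

## 3. A FASTER RATE FOR THE SAME ESTIMATOR

Inequality (6) bounds the error in terms of $\sqrt{Z_N}$. A few more lines replace this by $Z_N$. We use the least squares interpretation of a leading eigenvector, familiar from Eckart and Young [2]. We also use Hoeffding's inequality [3]: if $\eta_1,\dots,\eta_n$ are independent and take values in $[0,1]$, then

$$\mathbf P\Big\{\Big|\sum_{k=1}^n(\eta_k-\mathbf E\eta_k)\Big|\ge y\Big\}\le2e^{-2y^2/n},\qquad y>0.$$

**Theorem 3.1.** *Assume* (1), (2), *and* (5), *and let $l=\lfloor N^\alpha\rfloor$ with $\alpha\in(0,1)$. Then both errors in Theorem 2.1 are almost surely*

$$O\big(N^{(\alpha-1)/2}+N^{-\alpha\beta}\big).$$

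*For $\alpha=1/(2\beta+1)$ this is $O(N^{-\beta/(2\beta+1)})$.*

*Proof.* Let $P$ be the orthogonal projection onto $W_l$ with respect to $\langle\cdot,\cdot\rangle_N$. For a family $g=(g_x)$ of functions on the grid, consider the $L_2$ norm

$$[g]=\Big(\int\|g_x\|_N^2\,\pi(dx)\Big)^{1/2}.$$

Then $Z_N=[P\varepsilon]$, and (1) gives $PY_x=G_2(x)v_N+R_x$, where

$$R_x=G_2(x)P(u-v_N)+P\varepsilon_x,\qquad [R]\le\gamma\|u-v_N\|_N+Z_N .$$

For $v\in S$ let $Q_vg=g-\langle g,v\rangle_N\,v$, which is also an orthogonal projection. Since $[Q_vPY]^2=[PY]^2-D(v)$, property (4) implies

$$[Q_{u_N^*}PY]\le[Q_{v_N}PY]=[Q_{v_N}R]\le[R].$$

Therefore

$$\gamma\|Q_{u_N^*}v_N\|_N=[Q_{u_N^*}(PY-R)]\le2[R].$$

Choose $\sigma=\pm1$ so that $c=\langle\sigma u_N^*,v_N\rangle_N\in[0,1]$. Then

$$\|v_N-\sigma u_N^*\|_N^2=2(1-c)\le2(1-c^2)=2\|Q_{u_N^*}v_N\|_N^2 .$$

Combining these bounds, we obtain

$$\|u-\sigma u_N^*\|_N\le4\|u-v_N\|_N+3Z_N/\gamma.\tag{8}$$

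It remains to sharpen Lemma 2.2. The functions $\sqrt{N/n_j}\,\mathbb 1_{I_j}$ form an orthonormal basis of $V_l\supset W_l$, so

$$NZ_N^2\le\sum_{j=0}^l\int X_j(x)^2\,\pi(dx),\qquad X_j(x)=n_j^{-1/2}\sum_{t_k\in I_j}\varepsilon_x(t_k).$$

Hoeffding's inequality gives $\mathbf P\{X_j(x)^2>s\}\le2e^{-2s}$, whence

$$\mathbf E\,e^{X_j(x)^2}\le1+\int_0^\infty2e^{-s}\,ds=3.$$

By Jensen's inequality, $\mathbf E\exp\int X_j(x)^2\,\pi(dx)\le3$ as well. These $l+1$ integrals depend on disjoint sets of observations and are therefore independent. Thus $\mathbf E\,e^{NZ_N^2}\le3^{l+1}$, and

$$\mathbf P\{NZ_N^2>2(l+1)\}\le(3e^{-2})^{l+1}.$$

The right side is summable in $N$, so $Z_N=O(\sqrt{l/N})$ almost surely. The theorem now follows from (8), Lemma 2.1, and (7), which holds for either sign $\sigma$. $\square$

## 4. CONCLUDING REMARKS

The theorem of [6] follows from inequality (6) and two short lemmas. The histogram structure enters this proof only through Lemma 2.1 and the norm comparison (3). The derivation of (6) and the proof of Lemma 2.2 apply to any $l$-dimensional space of functions on the grid that is orthogonal to the constants.

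The best choice of $\alpha$ in the bound of [6] gives the rate $(\ln N)^{1/4}N^{-\beta/(4\beta+2)}$. With a larger number of cells, Theorem 3.1 doubles the exponent of $N$ under the same assumptions on the mixture. The resulting order $N^{-\beta/(2\beta+1)}$ is the classical one for nonparametric regression with smoothness $\beta$ (see [7]). We do not prove a lower bound for the mixture model, and the choice $\alpha=1/(2\beta+1)$ requires $\beta$ to be known.
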